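# The Basin of Attraction of Projected Gradient Descent for Labeled Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-convex algorithms for graph clustering improve an initial guess by local updates. When the guess may depend on the graph, the usual guarantees for $r$ clusters allow only a fraction $O(1/r)$ of the nodes to be misplaced. We ask what fraction of *every* cluster can be misplaced, and answer this for projected gradient descent with long steps. For weakly informative labels, the largest safe fraction is asymptotically

$$\min\Big\{\frac12,\ \frac{\sqrt{\mathrm{SNR}}}{\sqrt{\mathrm{SNR}}+\sqrt{\log r}}\Big\},$$

where SNR is the Kesten–Stigum ratio, and both SNR and $r$ tend to infinity. There is therefore a sharp transition at $\mathrm{SNR}=\log r$, inside the region where clustering is tractable. We also obtain the exact radius for the standard stochastic block model, and two-sided bounds for general labels. Near the ground truth and for dense labels, convergence is quadratic and ends after $O(\log\log n)$ iterations.

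## 1 Introduction

In labeled graph clustering, each pair among $n$ nodes carries a random label. Its law is $\mu$ if the two nodes share a cluster and $\nu$ otherwise. Lim and Calvez (2018) recover $r$ clusters of size $K$ by projected gradient descent over soft membership matrices. With their linear weights, the iterates converge locally whenever

$$D:=\int\frac{(\mu-\nu)^2}{\mu+\nu}\ \ge\ c\,\frac{n\log n}{K^2}.\tag{1}$$

For a starting partition, their theorem permits $K/200$ misplaced nodes in the entire graph. This is a fraction $1/(200r)$ of the nodes. In the noiseless problem, by contrast, it suffices that the majority of each cluster is in the right place.

How large is the basin of attraction really? We measure it by the fraction of each cluster that can be misplaced *arbitrarily*. This is the relevant notion when the start comes from another algorithm that has already seen the graph.

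Our main contribution is a formula for this radius. For weak labels and linear weights, it says that the radius reaches its maximum of $1/2$ at

$$D=\frac12\cdot\frac{n\log r}{K^2},$$

and it gives the radius below this point. Condition (1) was inherited from the analysis of a convex program, where the logarithm can often be removed. For projected gradient descent it turns out to be, up to the constant and with $\log r$ for $\log n$, the condition for a full basin.

The obstruction appears only when there are many clusters. Split two clusters into about $r$ small groups. Any outside node resembles one of these groups by chance. Sorting the misplaced nodes by this resemblance builds a decoy for each group, and the decoys together empty both clusters in one step. We show that no other arrangement of errors does asymptotically better.

Section 1.1 reviews earlier work, and Section 2 defines the model and the radius. Section 3 states and proves the results. Section 4 evaluates the radius for two families of labels, and Section 5 lists what remains open.

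### 1.1 Related Works

Convex programs for labeled graphs are analyzed by Lim et al. (2017). For binary graphs with edge probabilities $p>q$, Chen and Xu (2016) show that a convex program succeeds once $K(p-q)^2/p$ exceeds a constant multiple of $r+\log n$. Guo et al. (2026) find sharp tightness boundaries when $r$ is logarithmic. The projected gradient framework is due to Chen and Wainwright (2015).

Closest to our work are guarantees for iterative refinement on a single graph. Zhang and Zhou (2020) treat mean-field iterations started with $O(K)$ errors in total. Wang et al. (2021) treat the projected power method for fixed $r$, which takes $O(\log n/\log\log n)$ iterations. Liu et al. (2026) analyze variational EM from a prescribed spectral start. Lu and Zhou (2016) measure the initial error cluster by cluster, as we do, and give sufficient conditions for Lloyd's algorithm. In our setting, the usual operator norm argument tolerates a constant fraction of every cluster only when $\mathrm{SNR}\gtrsim r$. We replace $r$ by $\log r$, find the constant, and prove a converse. We know of no earlier exact radius for a growing number of clusters.

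Other analyses make the start independent of the labels that refine it, either by splitting the edges (Chin et al., 2015) or by leaving out one node (Gao et al., 2017; Xu et al., 2020). Our converse shows that this independence changes the answer.

Three ideas in the proofs come from elsewhere. Worst-case domains of attraction with $O(\log\log n)$ convergence were established for Hopfield networks by Komlós and Paturi (1988). Lemma 2 is a discrepancy estimate of the kind used by Feige and Ofek (2005). Lemma 3 is a first-moment bound for submatrices with a large average, as in Sun and Nobel (2013).

## 2 Problem Setup and Algorithm

The nodes are partitioned into clusters $\mathcal I_1,\dots,\mathcal I_r$, and $k(i)$ is the cluster of node $i$. Unless stated otherwise, every cluster has size $K=n/r$. The matrix $F^*\in\{0,1\}^{n\times r}$ records the true memberships. We write $F_c$ for column $c$ of a matrix $F$, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

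The labels $\Omega_{ij}=\Omega_{ji}$ are independent for $i\le j$, with law $\mu$ if $k(i)=k(j)$ and $\nu$ otherwise. A weight function $w$ gives the matrix $W_{ij}=w(\Omega_{ij})$. As in Lim and Calvez (2018), we assume

$$E:=\mathbb E_\mu w=-\mathbb E_\nu w>0,\qquad |w|\le b.$$

Define

$$V=\max\{\mathrm{Var}_\mu w,\mathrm{Var}_\nu w\},\qquad m=\frac{V+bE}{E^2}\ge1 .$$

Roughly $m$ weighted labels suffice to tell $\mu$ from $\nu$. The linear weights $w^{\rm LIN}=(\mu-\nu)/(\mu+\nu)$ have $E=D/2$ and $m\le6/D$.

All parameters may depend on $n$. "With high probability" means with probability tending to one.

### 2.1 Projected Gradient Descent

Let $\mathcal F$ be the set of nonnegative $n\times r$ matrices whose rows sum to one. The algorithm of Lim and Calvez (2018) repeats the update

$$F^{t+1}=\Pi_{\mathcal F}\big(F^t+\eta WF^t\big),\tag{2}$$

where $\Pi_{\mathcal F}$ is the Euclidean projection. It *succeeds* if $d(F^t,F^*)\to0$, where $d$ is the Frobenius distance minimized over permutations of the columns.

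For the sharp results we assume

$$r\to\infty,\qquad \frac{K}{m\,(r+\log n)}\to\infty,\qquad \eta EK\to\infty.\tag{3}$$

For linear weights and $r\to\infty$, the second condition is weaker than (1). The third then holds for every constant step size, as used in the experiments of Lim and Calvez. It excludes the much smaller step of their theorem.

### 2.2 Initialization

Let $N_{ac}(F)=\sum_{i\in\mathcal I_a}F_{ic}$ be the mass that cluster $a$ puts in column $c$. The balanced starts that misplace at most a fraction $x$ of each cluster form the set

$$\mathcal B(x)=\big\{F\in\mathcal F:\ \|F_c\|_1=K\ \text{ and }\ N_{cc}(F)\ge(1-x)K\ \text{ for all }c\big\}.$$

The *radius of the basin* is the random variable

$$\rho=\sup\{x\in[0,1]:\ \text{(2) succeeds from every }F^0\in\mathcal B(x)\},$$

with $\sup\emptyset=0$.

## 3 Main Results

Let $X=w(\Omega)+E$ with $\Omega\sim\nu$. This is the centered noise between clusters. Write

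$$\Lambda(\theta)=\log\mathbb Ee^{\theta X},\qquad \Lambda^*(u)=\sup_\theta\{\theta u-\Lambda(\theta)\}.$$

Both functions are convex, nonnegative and zero at the origin. Set

$$g=\frac{2K}{r},\qquad h=\frac{\log r}{g}=\frac{n\log r}{2K^2},$$

and

$$M_+=\max\{u:\Lambda^*(u)\le h\},\qquad M=\max\{|u|:\Lambda^*(u)\le h\},\qquad \phi(u)=\min\Big\{\frac12,\frac{2E}{2E+u}\Big\}.$$

The number $M_+$ approximates the largest of $r$ independent averages of $g$ noise terms.

**Theorem 1.** *Assume (3) and fix $\epsilon\in(0,1)$. The following hold with high probability.*

*(i) If $\epsilon\le x\le\phi(M)-\epsilon$, then from every $F^0\in\mathcal B(x)$ we have $\|F^2-F^*\|_1=o(K)$, and the iterates equal $F^*$ after finitely many steps.*

*(ii) If $\phi(M_+)+\epsilon\le x\le\frac12-\epsilon$, then there is a $0/1$ matrix $F^0\in\mathcal B(x)$ such that $d(F^t,F^*)\ge\sqrt K$ for all $t\ge1$.*

*Moreover, $\rho\le\frac12$ always. Consequently, with high probability,*

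$$\phi(M)-o(1)\ \le\ \rho\ \le\ \phi(M_+)+o(1).$$

The two bounds agree whenever the lower tail of $X$ is no heavier than its upper tail. Section 4 shows that they agree for binary graphs with $q\le1/2$ and for all weak labels.

The second result describes the final phase. It is non-asymptotic and allows unequal clusters. Define

$$\mathrm{err}(F)=\frac{\|F-F^*\|_1}{K},\qquad \xi(F)=\max_c\frac{\|F_c-F_c^*\|_1}{K},\qquad \alpha=\frac{V\log n}{E^2K},\qquad\beta=\frac{b\log n}{EK}.$$

**Theorem 2.** *There are universal constants $C_0\ge4C_1>0$ with the following property. Let the clusters have arbitrary sizes, the smallest being $K$. Suppose that $K\ge C_0m\log n$ and $\eta\ge3/(EK)$. Then, with probability $1-O(1/n)$, every $F^t\in\mathcal F$ with $\xi(F^t)\le\frac14$ satisfies*

$$\mathrm{err}(F^{t+1})\le C_1\big(\alpha\,\xi(F^t)+\beta\big)\,\mathrm{err}(F^t).\tag{4}$$

*On the same event, from every start with $\mathrm{err}(F^0)\le\frac14$, the number of iterations needed to reach $F^*$ and stay there is at most*

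$$\log_2\log K+\frac{\log K}{\log\frac1{2C_1\beta}}+O(1).$$

For linear weights, Theorem 2 needs only $KD\gtrsim\log n$. This is weaker than (1) by a factor $n/K$. Two special cases of the iteration count are worth noting.

- For dense labels, meaning $b^2=O(V)$, and for $K\ge\log^2n$, we have $\beta=O(K^{-1/4})$. The count is then $\log_2\log K+O(1)$.
- Under (1), with linear weights and $r\ge n^{\Omega(1)}$, (4) contracts the error by a factor $n^{-\Omega(1)}$ per step. The refinement then costs $O(rn^2)$ in total, compared with $O(r^3n^2\log\frac1\varepsilon)$ in Lim and Calvez (2018).

### 3.1 Preliminary Lemmas

Write $Z=W-\mathbb EW$. For $i\in\mathcal I_a$,

$$(WF)_{ic}=E\big(2N_{ac}(F)-\|F_c\|_1\big)+(ZF_c)_i.\tag{5}$$

For node sets $S$ and $T$, the variable $\mathbf 1_T^\top Z\mathbf 1_S$ is a sum of independent centered terms. Each is bounded by $4b$, and their total variance is at most $2V|S||T|$. Bernstein's inequality gives

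$$\mathbb P\big(|\mathbf 1_T^\top Z\mathbf 1_S|\ge y\big)\le2\exp\Big(-\frac{y^2}{4V|S||T|+3by}\Big).\tag{6}$$

We also use the following fact. For an integer $s$, every $v\in[0,1]^n$ with $\|v\|_1\le s$ is a convex combination of indicators of subsets of its support, each of size at most $s$.

**Lemma 1.** *(a) If $(WF^t)_{ia}-(WF^t)_{ic}\ge2/\eta$, then $F^{t+1}_{ic}=0$.*

*(b) If two columns of $F^t$ are equal, then $d(F^{t'},F^*)\ge\sqrt K$ for all $t'\ge t$. In particular, $\rho\le\frac12$.*

*Proof.* The projection sends a row $y$ to the row with entries $(y_c-\tau)_+$, for a scalar $\tau$. In (a) we have $y_a-y_c\ge1$. A positive entry in position $c$ would therefore force an entry larger than one in position $a$.

The same formula shows that equal columns stay equal. For any vector $f$ and any $a\ne a'$,

$$\|f-F_a^*\|_2^2+\|f-F_{a'}^*\|_2^2\ge\tfrac12\|F_a^*-F^*_{a'}\|_2^2=K.$$

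This gives the distance bound. Finally, replacing two columns of $F^*$ by their average gives a point of $\mathcal B(1/2)$. □

By (5), (6) and Lemma 1(a), a start in $\mathcal B(\frac12-\epsilon)$ that is *independent* of $W$ gives $F^1=F^*$ with high probability under (3). Any loss in the radius is thus due to dependence on the graph.

To control this dependence, we count the nodes on which one vector can create a large noise. Let

$$\mathcal A_\delta(v)=\{i:\ |(Zv)_i|\ge\delta EK\},\qquad \psi(s)=s\log(en/s).$$

The function $\psi$ is concave and increasing on $[0,n]$.

**Lemma 2.** *There are universal constants $C,C'$ such that the following holds. Let $\delta\in(0,1]$, and let the smallest cluster size satisfy $K\ge C'\delta^{-2}m\log n$. Then, with probability $1-O(1/n)$:*

*(a) $|(ZF_c^*)_i|\le\delta E|\mathcal I_c|$ for all $i$ and $c$.*

*(b) Every $v\in[-1,1]^n$ with $s=\|v\|_1\le2K$ satisfies*

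$$|\mathcal A_\delta(v)|\le\frac{C}{\delta^2}\,\psi(s)\Big(\frac{Vs}{E^2K^2}+\frac b{EK}\Big),$$

*and $\mathcal A_\delta(v)=\emptyset$ if $s<1$.*

*(c) Every $v\in[0,1]^n$ supported on one cluster of size $K$ satisfies $|\mathcal A_\delta(v)|\le C\delta^{-2}m$.*

*Proof.* Part (a) follows from (6) and a union bound over $i$ and $c$.

For (b), first suppose $s<1$. Then $|(Zv)_i|\le2b\le2mE<\delta EK$ for all $i$. Otherwise we may round $s$ up to an integer, which changes the bound by a constant factor.

There are at most $e^{2\psi(s)}$ pairs of sets $S,T$ of size at most $s$, and $\psi(s)\ge\log n$. By (6), with probability $1-O(1/n)$, for all $s$ and all such pairs,

$$|\mathbf 1_T^\top Z\mathbf 1_S|\le C_2\Big(\sqrt{Vs|T|\psi(s)}+b\psi(s)\Big),$$

where $C_2$ is universal. Splitting $v$ into positive and negative parts bounds $|\mathbf 1_T^\top Zv|$ by twice the right side.

Suppose that $\ell$ nodes have $(Zv)_i\ge\delta EK$. Let $T$ consist of $\min(\ell,s)$ of them. Then $\mathbf 1_T^\top Zv\ge|T|\delta EK$, and solving for $|T|$ gives

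$$\min(\ell,s)\le\frac{C}{2\delta^2}\,\psi(s)\Big(\frac{Vs}{E^2K^2}+\frac b{EK}\Big).$$

The right side is at most $C\delta^{-2}s\,m\log(en)/K$, which is less than $s$ when $C'$ is large. It therefore bounds $\ell$. Nodes with $(Zv)_i\le-\delta EK$ are counted in the same way.

For (c), put $\ell=\lceil8m/\delta^2\rceil$. If $|T|=\ell$ and $|S|\le K$, then (6) gives

$$\mathbb P\big(|\mathbf 1_T^\top Z\mathbf 1_S|\ge\ell\delta EK\big)\le2e^{-2K}.$$

With $S$ inside a cluster of size $K$, there are at most $r2^Kn^\ell\le e^K$ such pairs. So, outside an event of probability $2e^{-K}$, the set $\mathcal A_\delta(v)$ contains fewer than $\ell$ nodes of each sign. □

Under (3) we have $m=o(g)$, so the count in (c) is negligible compared with $g$. The count in (b) need not be. The next lemma supplies its exact constant.

**Lemma 3.** *Assume (3), $\epsilon\le x\le\frac12$ and $M\le E/\epsilon$. Put $\delta=\epsilon^2/8$. With high probability, the following holds for every union $R$ of three clusters and every $v\in[0,1]^n$ that vanishes on $R$ and has $\|v\|_1\le xK$:*

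$$\#\big\{i\in R:\ |(Zv)_i|\ge(xM+2\epsilon E)K\big\}<(1-\delta)g.$$

*Proof.* Put $s=\lceil xK\rceil$ and $u=M+2\epsilon E$. For large $n$ we have $su\le(xM+2\epsilon E)K$.

Since $u\ge(1+4\delta)(M+\epsilon E)$, convexity and the definition of $M$ give $\Lambda^*(\pm u)>(1+4\delta)h$. We can thus fix $\theta_+>0>\theta_-$ with

$$|\theta_\pm|u-\Lambda(\theta_\pm)\ge(1+4\delta)h.$$

Suppose the claim fails. Then there are a set $T\subseteq R$ with $|T|\ge(1-\delta)g$ and choices $\theta_i\in\{\theta_+,\theta_-\}$ such that

$$\sum_{i\in T}\theta_i(Zv)_i\ge su\sum_{i\in T}|\theta_i|.$$

The left side is linear in $v$. The inequality therefore also holds for some $v=\mathbf 1_S$ with $S\cap R=\emptyset$ and $|S|\le s$.

The entries $Z_{ij}$ with $i\in R$ and $j\notin R$ are independent copies of $X$. By the exponential Markov inequality and $\Lambda\ge0$, a given choice satisfies the inequality with probability at most

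$$\exp\Big(-s\sum_{i\in T}\big(|\theta_i|u-\Lambda(\theta_i)\big)\Big)\le e^{-s(1-\delta)(1+4\delta)gh}\le r^{-(1+2\delta)s}.$$

The number of choices of $R$, $T$, $(\theta_i)$ and $S$ is at most $r^33^{3K}(er/\epsilon)^s=r^{(1+o(1))s}$. A union bound finishes the proof. □

The last lemma shows that the upper deviation is attained.

**Lemma 4.** *Assume (3) and $2E\le u<M_+$. Let $g'=\lceil2K/(r-2)\rceil$. Take independent copies $X_{c\ell}$ of $X$, for $3\le c\le r$ and $1\le\ell\le g'$. Let $\hat c$ maximize $S_c=\sum_\ell X_{c\ell}$, with ties broken uniformly, and put $\hat X=X_{\hat c1}$. Then*

$$\mathbb E\hat X\ge(1-o(1))u,\qquad \mathbb E\hat X^2\le V+4b\,\mathbb E\hat X.$$

*Proof.* Suppose $X'$ has a nondecreasing density $f$ with respect to the law of $X$. The function $4bz-z^2$ is nondecreasing on $[-2b,2b]$, so $\mathrm{Cov}(4bX-X^2,f(X))\ge0$. Rearranging gives

$$\mathbb EX'^2\le V+4b\,\mathbb EX'.\tag{7}$$

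The density of $\hat X$ is $(r-2)\,\mathbb P(\hat c=3\mid X_{31}=z)$, which is nondecreasing in $z$. This proves the second claim.

For the first, fix $\gamma\in(0,\frac12)$. Since $u<M_+\le\operatorname{ess\,sup}X$, some exponential tilt of $X$ with a positive parameter has mean $(1-\gamma)u$. Its relative entropy with respect to the law of $X$ is $\Lambda^*((1-\gamma)u)\le(1-\gamma)h$.

Let $\mathbb P'$ be the tilted product law, and let $A=\{S_3\ge(1-2\gamma)ug'\}$. By (7) and Chebyshev's inequality,

$$\mathbb P'(A^c)\le\frac{V+4bu}{\gamma^2u^2g'}=O(m/g')=o(1).$$

The data processing inequality gives

$$\mathbb P'(A)\log\frac1{\mathbb P(A)}\le(1-\gamma)g'h+\log2.$$

Since $g'h=(1+o(1))\log r$, it follows that $\mathbb P(A)\ge r^{-1+\gamma-o(1)}$. Hence $\max_cS_c\ge(1-2\gamma)ug'$ with probability $1-o(1)$.

The negative part of $\max_cS_c$ has mean at most $\mathbb E|S_3|\le\sqrt{Vg'}=o(ug')$. By symmetry, $\mathbb E\hat X=\mathbb E\max_cS_c/g'$, which is therefore at least $(1-2\gamma-o(1))u$. As $\gamma$ is arbitrary, the claim follows. □

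### 3.2 Proof of Theorem 2

Apply Lemma 2 with $\delta=1/8$, and write $\Delta=F^t-F^*$. Let $i\in\mathcal I_a$ lie outside $\bigcup_c\mathcal A_\delta(\Delta_c)$. For every $c\ne a$,

$$(WF^t)_{ia}-(WF^t)_{ic}\ \ge\ \tfrac78E\big(|\mathcal I_a|+|\mathcal I_c|\big)-E\big(\|\Delta_a\|_1+\|\Delta_c\|_1\big)-\tfrac14EK\ \ge\ EK.$$

By Lemma 1(a), row $i$ of $F^{t+1}$ is correct. Every other row contributes at most $2$ to $\|F^{t+1}-F^*\|_1$. Lemma 2(b) now yields

$$\|F^{t+1}-F^*\|_1\le2\sum_c|\mathcal A_\delta(\Delta_c)|\le C_1\big(\alpha\,\xi(F^t)+\beta\big)\sum_c\|\Delta_c\|_1,$$

which is (4).

Write $e_t=\mathrm{err}(F^t)$ and suppose $e_t\le\frac14$. Since $\xi(F^t)\le e_t$ and $\alpha+\beta\le1/C_0$,

$$e_{t+1}\le\max\{e_t^2,\ 2C_1\beta e_t\}\le e_t/2.$$

Each step thus squares the error or multiplies it by $2C_1\beta$, or does better. Before the error falls below $1/K$, there are at most $\log_2\log K+O(1)$ steps of the first kind and at most $\log K/\log\frac1{2C_1\beta}+1$ of the second. Once $e_t<1/K$, all the sets $\mathcal A_\delta(\Delta_c)$ are empty, so $F^{t+1}=F^*$. □

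### 3.3 Proof of Theorem 1(i)

We have $\phi(M)=2E/(2E+\max\{M,2E\})$. The hypothesis on $x$ therefore gives

$$x\le\tfrac12-\epsilon,\qquad M\le E/\epsilon,\qquad 2E(1-x)\ge xM+4\epsilon E.\tag{8}$$

Put $\delta=\epsilon^2/8$. We work on the events of Lemma 3 and of Lemma 2 at levels $\delta$ and $\delta/8$. We take $n$ so large that $2/\eta\le\delta EK/2$. All estimates below are uniform over $F=F^0\in\mathcal B(x)$. Write $N_{ac}=N_{ac}(F)$.

The first step can make some clusters much worse. We will show that it cannot do enough damage to any *pair* of clusters to spoil the second step.

**The first step.** Say that $i\in\mathcal I_a$ *leaks to* $c\ne a$ if $F^1_{ic}>0$. By (5) and Lemma 1(a), such a node satisfies

$$(ZF_c)_i-(ZF_a)_i>2E(N_{aa}-N_{ac})-\delta EK.\tag{9}$$

Since $N_{aa}-N_{ac}\ge(1-2x)K\ge2\epsilon K$, the node lies in $\mathcal A_\delta(F_a)\cup\mathcal A_\delta(F_c)$. By Lemma 2(b), each of these sets has size $O(m\log r)$.

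Define the mass lost by cluster $a$ and the foreign mass in column $a$ after one step:

$$Q_a=K-N_{aa}(F^1),\qquad P_a=\sum_{c\ne a}N_{ca}(F^1).$$

Because $rm=o(K)$, the preceding observation gives

$$\max_{a\ne c}N_{ac}(F^1)=o(K),\qquad \sum_aP_a=\sum_aQ_a=O(rm\log r)=o(K\log r).\tag{10}$$

The key estimate is that, for all $a\ne a'$,

$$Q_a+Q_{a'}+P_a\le(2-2\delta+o(1))K.\tag{11}$$

To prove it, fix $a$ and $a'$. The left side is at most the number of leaking nodes in $\mathcal I_a\cup\mathcal I_{a'}$, plus the number of nodes that leak to $a$.

Call a column $c$ *special* if $c\in\{a,a'\}$ or $\max\{N_{ac},N_{a'c},N_{ca}\}>\delta K$. All row and column sums of the matrix $(N_{ac})$ equal $K$, so at most $2+3/\delta$ columns are special.

For each other column $c$, write $F_c$ as the sum of its restrictions to $\mathcal I_a$, $\mathcal I_{a'}$ and $\mathcal I_c$, and a remainder $v_c$. Then $\|v_c\|_1\le K-N_{cc}\le xK$.

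Discard the nodes of $\mathcal A_\delta(F_c)$ for every special $c$. Also discard the nodes of $\mathcal A_\delta(v)$ for each of the at most $3r$ restrictions $v$. By Lemma 2(b) and (c), this removes $O(m\log r+rm)=o(K)$ nodes. A node that is counted twice lies in $\mathcal I_{a'}$ and leaks to $a$, so it has been discarded.

Consider a counted node $i$ that remains. Its leak involves two columns, its own and the one it leaks to. One of them is $a$ or $a'$. Call the other $c$. This column is not special, since otherwise $i$ would have been discarded.

The off-diagonal mass in (9) is therefore at most $\delta K$. The special column and the three restrictions of $F_c$ each contribute less than $\delta EK$ of noise at $i$. Hence (9) and (8) give

$$|(Zv_c)_i|\ \ge\ \big(2(1-x)-7\delta\big)EK\ \ge\ (xM+2\epsilon E)K.$$

Also, $i$ lies in $\mathcal I_a\cup\mathcal I_{a'}\cup\mathcal I_c$, where $v_c$ vanishes. By Lemma 3, each $c$ accounts for fewer than $(1-\delta)g$ such nodes. Summing over $c$ and using $rg=2K$ proves (11).

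**The second step.** Let $i\in\mathcal I_a$ and $c\ne a$. By (5), (10) and (11), for large $n$,

$$\begin{aligned}\big((\mathbb EW)F^1\big)_{ia}-\big((\mathbb EW)F^1\big)_{ic}&=E(K-Q_a-P_a)+E\big(K-Q_c+P_c-2N_{ac}(F^1)\big)\\&\ge E\big(2K-Q_a-Q_c-P_a-o(K)\big)\\&\ge\delta EK.\end{aligned}$$

Put $\Delta=F^1-F^*$, and suppose $i\notin\bigcup_c\mathcal A_{\delta/8}(\Delta_c)$. Together with Lemma 2(a), this shows that the noise changes the above gap by at most $\delta EK/2$. Row $i$ of $F^2$ is then correct, by Lemma 1(a).

It remains to count the other rows. The numbers $s_c=\|\Delta_c\|_1=Q_c+P_c$ are at most $2K$ by (11), and their sum is at most $K\log r$ by (10). Lemma 2(b) and the concavity of $\psi$ give

$$\sum_c|\mathcal A_{\delta/8}(\Delta_c)|\le O\Big(\frac mK\Big)\sum_c\psi(s_c)\le O\Big(\frac mK\Big)\,r\,\psi\Big(\frac{K\log r}{r}\Big)=O(m\log^2r)=o(K).$$

Thus $\mathrm{err}(F^2)=o(1)$, and Theorem 2 applies from this point on. □

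### 3.4 Proof of Theorem 1(ii)

Put $y=x-\epsilon/2$ and $u=2E(1-y)/y$. Since $\phi(M_+)<y<\frac12$, we have $2E\le u<M_+$, so Lemma 4 applies. Note also that $y\ge\epsilon/2$.

**The construction.** Call the nodes of $U=\mathcal I_1\cup\mathcal I_2$ *targets*. Before looking at the labels, make three choices.

1. In each cluster, choose $K-\lfloor xK\rfloor$ *residents* and put them in their own column.
2. Partition $U$ into groups $T_3,\dots,T_r$ of size at most $g'$. Put the non-residents of $T_c$ in column $c$.
3. In each cluster $c\ge3$, choose $\lfloor yK\rfloor$ non-residents and call them *impostors*.

For each impostor $j$ and each $c\ge3$, form the sum $\sum_{i\in T_c}Z_{ij}$. If $|T_c|<g'$, pad it to $g'$ terms with auxiliary independent copies of $X$. Put $j$ in the column $c(j)$ with the largest sum, breaking ties uniformly.

The choices $c(j)$ are independent and uniform on $\{3,\dots,r\}$. Since $K/\log n\to\infty$, with high probability each of these columns receives $(y+o(1))K$ impostors. It also holds at most $g'=o(K)$ targets, so its size does not exceed $K$.

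Use the remaining nodes to fill every column to size $K$, by a fixed rule. The result is a $0/1$ matrix $F^0\in\mathcal B(x)$.

**The pull of the impostors.** For $i\in T_c$, define

$$\Sigma_i=\sum_{j\text{ impostor}}Z_{ij}\,\mathbf 1\{c(j)=c\}.$$

The terms are independent and bounded by $2b$. Let $\hat u=\mathbb E\hat X$ be as in Lemma 4, so that $\hat u\ge(1-o(1))u\ge E$. By symmetry, $\Sigma_i$ has mean $\lfloor yK\rfloor\hat u$ and variance at most $K(V+4b\hat u)$.

Fix $\gamma\in(0,1)$. Since $\hat u^2/(V+b\hat u)\ge1/m$, Bernstein's inequality bounds the probability of a deviation $\gamma K\hat u$ by $2\exp(-c\gamma^2K/m)$, with $c$ universal. This is $n^{-\omega(1)}$. Hence, with high probability, all targets satisfy

$$\Sigma_i\ge(1-o(1))\,yKu=\big(2(1-y)-o(1)\big)EK.\tag{12}$$

**The remaining noise.** The matrix $F^0$ depends on $W$ only through the target–impostor pairs. Conditionally on $F^0$, Bernstein's inequality shows that all other pairs contribute $o(EK)$ to every entry of $ZF^0$, with high probability.

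The targets were placed in advance. Their contribution to each entry in an impostor's row is therefore a sum over a fixed set of at most $K$ nodes, and is also $o(EK)$.

**The first step.** Let $a\in\{1,2\}$. If $i\in\mathcal I_c$ with $c\ge3$, then (5) gives

$$(WF^0)_{ic}-(WF^0)_{ia}\ge2E(1-2x)K-o(EK)\ge(4\epsilon-o(1))EK.$$

Now let $i\in T_c$ be a target. Column $a$ contains no impostors, and at most $K-\lfloor xK\rfloor$ nodes from the cluster of $i$. By (5) and (12),

$$(WF^0)_{ic}-(WF^0)_{ia}\ge\Sigma_i-2E(1-x)K-o(EK)\ge(\epsilon-o(1))EK.$$

Both bounds exceed $2/\eta$ for large $n$. By Lemma 1(a), the first two columns of $F^1$ are zero. Lemma 1(b) completes the proof. □

## 4 Examples

We first consider labels that are individually weak. Let $\sigma^2=\mathrm{Var}_\nu w$ and

$$\mathrm{SNR}=\frac{(2EK)^2}{n\sigma^2}.$$

For a binary graph this is the Kesten–Stigum ratio $K^2(p-q)^2/(nq(1-q))$.

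**Corollary 1.** *Assume (3) and $bE/\sigma^2\to0$. With high probability,*

$$\rho=\min\Big\{\frac12,\ \frac{\sqrt{\mathrm{SNR}}}{\sqrt{\mathrm{SNR}}+\sqrt{\log r}}\Big\}+o(1).$$

*Proof.* For $b|\theta|\le1$ we have $\Lambda(\theta)=(1+O(b|\theta|))\sigma^2\theta^2/2$. Fix $L$ and let $0<|u|\le LE$. The concave function $\theta u-\Lambda(\theta)$ is negative at $\theta=3u/\sigma^2$, which is $o(1/b)$. Its maximum therefore lies between zero and this point, and

$$\Lambda^*(u)=(1+o(1))\frac{u^2}{2\sigma^2}$$

uniformly in $u$.

It follows that $\min\{M,LE\}$ and $\min\{M_+,LE\}$ both equal $(1+o(1))\min\{\sigma\sqrt{2h},LE\}$. Here $\sigma\sqrt{2h}=2E\sqrt{\log r/\mathrm{SNR}}$. Truncation at $LE$ changes $\phi$ by at most $2/L$. Apply Theorem 1 and let $L\to\infty$. □

For instance, at $\mathrm{SNR}=\frac14\log r$ the radius tends to one third. When $\mathrm{SNR}=o(\log r)$, no fixed positive fraction is safe.

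The corollary covers the linear weights whenever $\mu/\nu\to1$ uniformly. In that case $b=\sup|w^{\rm LIN}|\to0$ and $\sigma^2\sim E=D/2$, so $\mathrm{SNR}\sim2DK^2/n$. This gives the transition at $D=n\log r/(2K^2)$ stated in Section 1.

For binary graphs the labels need not be weak. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws.

**Corollary 2.** *Consider the stochastic block model with $q<p<1$ and $0<q\le\frac12$. Use the weight $w=\mathbf 1\{\mathrm{edge}\}-\frac{p+q}2$, and assume (3). Let $q^+$ be the largest $z\le1$ with $\mathrm{kl}(z\|q)\le n\log r/(2K^2)$. With high probability,*

$$\rho=\min\Big\{\frac12,\ \frac{p-q}{p+q^+-2q}\Big\}+o(1).$$

*The minimum equals $\frac12$ if and only if $2K^2\,\mathrm{kl}(p\|q)\ge n\log r$.*

*Proof.* Here $2E=p-q$ and $\Lambda^*(u)=\mathrm{kl}(q+u\|q)$, so $M_+=q^+-q$. The second derivative of $\mathrm{kl}(z\|q)$ is $1/(z(1-z))$. Since $q\le\frac12$, it is no larger at $q+v$ than at $q-v$, for $0\le v<q$. Thus $\Lambda^*(u)\le\Lambda^*(-u)$ for $u\ge0$, and $M=M_+$. Theorem 1 gives the formula. The minimum is $\frac12$ exactly when $q^+\le p$. □

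## 5 Discussion and Future Work

With many clusters, projected gradient descent tolerates a constant fraction of errors in every cluster, about $r$ times more errors than its original guarantee allows. Its basin is full only a factor $\log r$ above the Kesten–Stigum threshold. Below that point, a start that has seen the graph can fail where an independent start of the same accuracy succeeds in one step.

Three questions remain open.

- The bounds of Theorem 1 need not meet for strong labels whose noise has a heavier lower tail. In that case misplaced nodes can repel the members of a cluster more easily than they can attract them, and we do not know the radius.
- We have not determined the radius for short steps, $\eta EK=O(1)$, where the impostors return home while the targets are still leaving.
- Our converse concerns the update (2), which can never separate two empty columns. It would be useful to know how much a rule for reseeding empty columns enlarges the basin.
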